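# Chaos in CBF-Based Safety Filters for Stable Three-State Linear Systems: Real versus Complex Minimum-Phase Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a safety filter built from a control barrier function (CBF) can make a stable linear loop chaotic. The plant is controllable, with three states and one input, and the nominal controller is linear and stabilizing. The constraint is affine, minimum phase, of relative degree one, and strictly satisfied at the origin. We show that the answer depends only on the two zeros of the constraint. If they are real, then for every such controller and every CBF gain, each bounded trajectory converges to the origin or to a periodic orbit. If they are not real, however well damped they are, an open set of controllers and gains produces a Smale horseshoe inside the safe set.

## I. Introduction

A safety filter sits between a controller and a plant and overrides the controller when a state constraint is at risk. The standard design solves a quadratic program whose constraint comes from a CBF [1]. It guarantees safety, but it can also create equilibria, limit cycles and unbounded trajectories [2], [3].

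For a linear plant and an affine constraint, the filtered loop is continuous and piecewise affine with two modes. Sufficient conditions for global stability are given in [4], [5], and [6], [7] show that two Hurwitz modes are not enough. Kiss et al. [8] classified the planar case, where a minimum-phase constraint always gives global exponential stability. They also presented two numerical three-state examples. One has two Hurwitz modes and a stable limit cycle. The other is chaotic, but it has an unstable nominal loop and a homoclinic orbit to a saddle-focus. They observed that a stable nominal loop rules this mechanism out. Earlier examples of chaos in two-zone systems also involve a saddle-focus [9], [10].

Two classical results exclude complicated motion in three dimensions. Barabanov's solution of the Kalman problem [11] gives global stability when every convex combination of the modes is Hurwitz. Smith's Poincaré–Bendixson theory [12] allows oscillations, but needs a vertical line that separates one eigenvalue of each mode from the other two. Neither covers the first example of [8].

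This leads to our question: *for which minimum-phase constraints can some stabilizing controller and some gain make a three-state loop chaotic?*

We give a complete answer. First, for real zeros we prove a Poincaré–Bendixson theorem with no restriction on the stable nominal poles or on the gain. The proof finds coordinates in which the return map preserves an order, an idea familiar from periodic competition systems [13]. Second, for every nonreal pair of stable zeros we construct horseshoes, although both modes are Hurwitz and the origin is the only equilibrium. Finally, we apply both results to the first example of [8].

## II. Background

### A. Three-state plant with an affine constraint

Let $\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf Bu$, with $\mathbf x\in\mathbb R^3$ and $u\in\mathbb R$. The nominal input is $-\mathbf K\mathbf x$ and the constraint is $h=\mathbf c^\top\mathbf x+d\ge0$. Our standing assumptions are:

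- $(\mathbf A,\mathbf B)$ is controllable, and $\mathbf A_0=\mathbf A-\mathbf B\mathbf K$ is Hurwitz, with characteristic polynomial $p$;
- $d>0$ and $\mathbf c^\top\mathbf B\ne0$;
- the monic quadratic $z$ given by $\mathbf c^\top(s\mathbf I-\mathbf A_0)^{-1}\mathbf B=(\mathbf c^\top\mathbf B)\,z(s)/p(s)$ is Hurwitz.

The roots of $z$ are the *zeros* of the constraint. They do not depend on $\mathbf K$. The filter applies the input nearest to the nominal one that satisfies $\dot h+\alpha h\ge0$, where $\alpha>0$. With $\eta_\pm=\max\{\pm\eta,0\}$, this gives
$$\dot{\mathbf x}=\mathbf A_0\mathbf x+\frac{\eta_-}{\mathbf c^\top\mathbf B}\mathbf B,\qquad \eta=\mathbf c^\top(\mathbf A_0+\alpha\mathbf I)\mathbf x+\alpha d. \tag{1}$$
The filter is active where $\eta<0$, and $\Sigma=\{\eta=0\}$ is the switching plane. The active mode has characteristic polynomial $q=(s+\alpha)z$. The origin is locally exponentially stable and is the only equilibrium [4].

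### B. Normal form

Rescale the state so that $\alpha d\,p(0)=1$, and write $D=d/dt$. In controllable canonical coordinates $(y,\dot y,\ddot y)$,
$$p(D)y=\eta_-,\qquad q(D)y+\alpha d=\eta_+ . \tag{2}$$
We encode the state by the polynomial $N(s)=1+sM(s)$, where
$$M(s)=\frac{p(s)q(D)-q(s)p(D)}{s-D}\,y+\alpha d\,\frac{p(s)-p(0)}{s}.$$
This is a way of writing the observable form of [14]. The quadratic $M$ has leading coefficient $\eta$. The linear part of $\mathbf x\mapsto M$ is a Bézout matrix, so it is invertible when $p$ and $q$ are coprime. By (2),
$$\partial_tN=s\,\bigl(N-p(s)\eta_++q(s)\eta_-\bigr). \tag{3}$$

Let $r=s^3+r_2s^2+r_1s+r_0$ stand for $p$ in the inactive zone and for $q$ in the active zone. Then $r(D)\eta=1$ in each zone. On $\Sigma$,
$$N=\dot\eta s^2+Js+1,\qquad J=\ddot\eta+r_2\dot\eta .$$
Put $v=|\dot\eta|$. A point of $\Sigma$ is a *release* if $\dot\eta>0$ and an *activation* if $\dot\eta<0$. At an activation, $N=(1+as)(1-bs)$ with $a,b>0$.

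### C. Arcs and their variations

An *arc* is a piece of trajectory between consecutive zeros $0$ and $T$ of $\eta$. A superscript $+$ marks quantities at its end. Integrating (3) gives
$$N(s)-e^{-sT}N^+(s)=s\,r(s)\int_0^Te^{-st}\eta\,dt. \tag{4}$$

Let $g$ solve $r(D)g=0$ with $g(0)=g'(0)=0$ and $g''(0)=1$. Put $\bar g(t)=g(-t)$, $G=\int_0^tg$ and $\bar G=\int_0^t\bar g$. Outside integrals, these functions are evaluated at $T$ unless stated otherwise. We write $\gamma=g'/g$ and $\bar\gamma=\bar g'/\bar g$, with a subscript $p$ or $q$ to name the mode.

Along an arc, $\eta(t)=\dot\eta(0)g'(t)+Jg(t)+G(t)$. Using this formula from each end gives
$$\dot\eta(0)g'+Jg=-G,\qquad -\dot\eta(T)\bar g'+J^+\bar g=\bar G. \tag{5}$$

We identify a tangent vector to $\Sigma$ with the polynomial $L=\delta N/s=\delta\dot\eta\,s+\delta J$, and put $\theta=L/N$. For an arc with transversal ends, differentiating (5) and (4) gives
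$$\delta T=-\frac{\delta\dot\eta\,g'+\delta J\,g}{\dot\eta(T)}=\frac{\bar g\,L^+(-\bar\gamma)}{\dot\eta(0)}, \tag{6}$$
$$\theta^+\equiv\theta+\delta T \pmod r\quad\text{if $N$ and $r$ are coprime.} \tag{7}$$

Every solution of $r(D)\xi=0$ satisfies
$$\xi(T)g'-\dot\xi(T)g=e^{-r_2T}\bar g\,\bigl(\dot\xi(0)+\bar\gamma\,\xi(0)\bigr). \tag{8}$$
Indeed, after multiplication by $e^{r_2T}$, both sides solve the adjoint equation in $T$ with the same initial data.

By (6) and (8), the variations with $\delta T=0$ are the multiples of
$$L_0=gs-g',\qquad L_0^+=-e^{-r_2T}\bar g\,(s+\bar\gamma). \tag{9}$$
The cubic $L_0^+N-L_0N^+$ is divisible by $r$, so it equals $Cr$ for a constant $C$. Evaluating it at the roots of $N$ or $N^+$ and using (4) gives a rule that we use twice.

**Sign rule.** If $N$ has two distinct real roots at which $r\neq0$, then $sL_0(s)$ has the same nonzero sign at both. The same holds for $N^+$ and $sL_0^+(s)$.

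## III. Main results

We treat real and nonreal zeros in turn.

### A. No chaos for real zeros

**Theorem 1** *(Poincaré–Bendixson property).* Under the assumptions of Section II-A, suppose that the zeros are real. Then, for every $\alpha>0$, each bounded trajectory of (1) converges to the origin or to a periodic orbit. If $p$ has a real root to the left of all roots of $q$, then every trajectory is bounded.

The proof uses four lemmas. Write $q=\prod(s+q_i)$ with $0<q_1\le q_2\le q_3$, and $Q=q_1+q_2+q_3$. Factor
$$p=(s+\rho)w,\qquad w=s^2+2\sigma s+\omega_0^2,\qquad \varepsilon=\rho-2\sigma.$$
If $w$ has nonreal roots, we call them $-\sigma\pm i\omega$. Let $S$ be the impulse response of $1/w$. Unless stated otherwise, $\rho$ is the smallest possible choice.

The first lemma is essentially Barabanov's theorem [11]. We include a proof because our nonlinearity is not differentiable.

**Lemma 1** *(Two regimes).* If some bounded trajectory does not converge to the origin, then $q(i\omega_c)/p(i\omega_c)<0$ for some $\omega_c>0$. Moreover $p,q$ are coprime, and either

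- **(F)** $\rho>Q$, or
- **(S)** $\rho<q_1$ and $\omega_c^2+\rho(q_2+q_3)<q_2q_3$.

*Proof.* Take an ergodic measure on the limit set of the trajectory. Let $\mu$ be the spectral measure of the centered process $y$, in the squared frequency $X$. It is nonzero and has no atom at $0$. Write $q(i\sqrt X)p(-i\sqrt X)=R(X)+i\sqrt X\,I(X)$. Here $R$ is a monic cubic with $R(0)>0$, and $\deg I\le2$.

The products $\eta_+\eta_-$, $\dot\eta_+\dot\eta_-$ and $\dot\eta_+\eta_-$ vanish almost everywhere, and $\eta_\pm$ have positive means. Hence (2) gives
$$\textstyle\int R\,d\mu<0,\qquad\int XR\,d\mu=\int XI\,d\mu=0 .$$
So the subset of $X>0$ where $R<0$ is an interval $(X_1,X_2)$. Suppose that no $\omega_c$ exists. Then $I\ne0$ on $[X_1,X_2]$, and after changing its sign we may take $I>0$ there.

For $\lambda\in[0,1]$ let $\Pi_\lambda=XI+\tau_\lambda(\lambda+(1-\lambda)X)R$, where $\tau_\lambda>0$ is the largest number for which $\Pi_\lambda\ge0$ on $[X_1,X_2]$. Then $\Pi_\lambda$ is continuous in $\lambda$, is positive at $X_1$ and $X_2$, and has a double zero between them.

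Consider the set of $\lambda$ for which $\Pi_\lambda$ is negative somewhere in $(0,X_1)$, and the corresponding set for $(X_2,\infty)$. Both are open. Counting zeros shows that they are disjoint, that the first omits $1$, and that the second omits $0$. So they do not cover $[0,1]$, and some $\Pi_\lambda$ is nonnegative on $[0,\infty)$.

Since $\int\Pi_\lambda\,d\mu=\tau_\lambda\lambda\int R\,d\mu$, we get $\lambda=0$, and $\mu$ is carried by the double zero. This contradicts $\int XI\,d\mu=0$.

Thus $\arg q-\arg p=\pm\pi$ at $i\omega_c$. Since $0<\arg w<\pi$, the two signs give, respectively,
$$\arctan\frac{\rho}{\omega_c}>\sum_i\arctan\frac{q_i}{\omega_c},\qquad \arctan\frac{\omega_c}{\rho}>\sum_i\arctan\frac{\omega_c}{q_i}.$$
These imply (F) and (S). They hold for every real root $-\rho$ of $p$, so $p$ and $q$ are coprime. ∎

Let $n=N(-\rho)$. By (3),
$$\dot n=-\rho n-\rho\,q(-\rho)\,\eta_- . \tag{10}$$
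Along an inactive arc, with $n$ taken at its start,
$$w(D)\eta=f(t):=(1-ne^{-\rho t})/\rho,\qquad \eta=vS+S*f. \tag{11}$$
Also $g_p(t)+\rho G_p(t)=\int_0^tS>0$ for $t>0$, so $G_p>0$.

**Lemma 2** *(Arcs).* Let $-\rho$ be any real root of $p$.

(a) Every active arc ends at a release.

(b) Consider an inactive arc of length $T$ that starts at a release with $n\ne0$. If $w$ has nonreal roots, then $T<2\pi/\omega$. If $n<0$, then $w$ has nonreal roots and $T>\pi/\omega$.

(c) If this arc ends tangentially, then $J^+>0$ and $\eta>0$ for all $t>T$.

(d) If it ends transversally, then $\bar g>0$ on $(0,T]$. If also $n>0$ and $\rho\le2\sigma$, then $g>0$ on $(0,T]$.

*Proof.* (a) For the solution of $q(D)\eta=1$, we have $\eta\to1/q(0)>0$, and $\dot\eta$ has at most two zeros counted with multiplicity. A tangential end would give three.

(b) The claim for $n<0$ follows from (11). For the solution of $p(D)\eta=1$,
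$$\eta(t+2\pi/\omega)-e^{-2\pi\sigma/\omega}\eta(t)=c_1+c_2e^{-\rho t},\qquad c_1>0.$$
Suppose that $\eta\ge0$ on $[0,2\pi/\omega]$. Then the right side is positive for $t>0$, so $\eta>0$ beyond $2\pi/\omega$. A zero at $2\pi/\omega$ would be tangential and would give $c_2=-c_1<0$, while differentiating at $t=0$ would give $c_2>0$. Hence $\eta>0$ on $[2\pi/\omega,\infty)$. This proves (b).

(c) We have $J^+=\ddot\eta(T)\ge0$. Equality would give $\dddot\eta(T)=1$, and so $\eta<0$ just before $T$. If $n>0$, the continuation of $\eta$ is $J^+\int_0^tS+n^+G(t)>0$. If $n<0$, then (11) keeps $\eta$ positive for a further time $\pi/\omega$, hence past $2\pi/\omega$, and the proof of (b) applies.

(d) We have $g(t)=e^{-\rho t}\int_0^te^{\rho\tau}S\,d\tau$ and $\bar g(t)=e^{\rho t}\int_0^te^{-\varepsilon\tau}S\,d\tau$. So it suffices to treat nonreal roots and $t=T>\pi/\omega$. Green's formula gives
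$$\int_0^Tfe^{2\sigma t}S\,dt=e^{2\sigma T}\dot\eta(T)S(T)>0 .$$
The function $fe^{\rho t}$ increases, and it is positive at $\pi/\omega$ because $\eta(\pi/\omega)>0$. Since $S$ changes sign from $+$ to $-$ there, $\int_0^Te^{-\varepsilon t}S\,dt>0$. If $n>0$ and $\rho\le2\sigma$, the same argument with the weight $fe^{-\varepsilon t}$ gives $\int_0^Te^{\rho t}S\,dt>0$. ∎

Call an activation *admissible* if $n\,q(-\rho)<0$. By (10), this inequality persists in forward time. Let $\mathcal U$ be the open set of releases that end an arc starting at an admissible activation, and let $T_0$ be the length of that arc.

Let $\mathcal D\subset\mathcal U$ be the open set on which the next arc ends transversally. Denote the length of that arc by $T_1$, and the length of the following active arc by $T_2$. The next release defines the return map $P:\mathcal D\to\mathcal U$.

The function $\bar g_q$ is the convolution of the $e^{q_it}$. It is therefore log-concave, and $\bar\gamma_q>q_3$. With Lemma 2, the identities (5) for the adjacent arcs give
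$$q_3<\bar\gamma_q<J/v\ \text{ at a release},\qquad -\bar\gamma_p<J/v<\gamma_q\ \text{ at an activation}. \tag{12}$$
Below, brackets denote divided differences, which are derivatives when the nodes coincide.

**Lemma 3** *(Shape of a release).* Let $-\rho$ be any real root of $p$ with $\rho>q_3$. At a point of $\mathcal U$, take $\nu\in[0,q_2]$ and put $m=N(-\nu)$ and $k=N'(-\nu)/m$. Then
$$0<m\le1,\qquad k\ge J>0,\qquad \nu+2/k\le J/v. \tag{13}$$

*Proof.* By (12), $N<1$ on $[-q_3,0)$. By (4), $N$ interpolates $e^\psi$ at the roots of $sq(s)$, where $\psi=sT_0+\log\bigl((1+as)(1-bs)\bigr)$. Admissibility means $a<1/\rho$, so $\psi$ is strictly concave on $[-q_3,0]$.

Let $\kappa=N'(-q_2)/N(-q_2)$, and suppose that $\kappa<J$. If $\kappa\le0$, then $\psi[-q_3,-q_2]\le0<\psi[-q_2,0]$. If $\kappa>0$, the concave function $N'-\kappa N$ vanishes at $-q_2$ and is positive at $0$. Then $e^{-\kappa s}N$ is smallest on $[-q_3,0]$ at $-q_2$, so $\psi[-q_3,-q_2]\le\kappa\le\psi[-q_2,0]$. Both cases contradict strict concavity.

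So $\kappa\ge J$, and $N$ is positive and increasing on $[-q_2,0]$. Since $N'-JN=-s(Jvs+J^2-2v)$, we get $J^2-2v\ge Jv\nu$ and $k\ge J$. These give (13). ∎

The next lemma is the main step.

**Lemma 4** *(Monotone return map).* Assume the conclusions of Lemma 1 and $\mathcal D\neq\emptyset$. There is a smooth function $H$ such that $(T_0,H)$ are local coordinates on $\mathcal U$, and in these coordinates the Jacobian of $P$ has positive entries and positive determinant. Moreover, $-dT_1$ is a positive combination of $dT_0$ and $dH$.

*Proof.* We first reduce the claim to three sign conditions, and then verify them in three cases.

*Reduction.* We will define $H$ on $\mathcal U$ and on the admissible activations so that:

- **(H1)** At a release, $dH>0$ on $s+\bar\gamma_q$ and on $g_ps-g_p'$, and $dH\ge0$ on the constant $1$.
- **(H2)** At an activation between two arcs, $dH>0$ on $-(s+\bar\gamma_p)$ and on $\gamma_q-s$.
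- **(H3)** Take a variation with $dH=0$, and with $\delta T<0$ on an inactive arc or $\delta T>0$ on an active arc. Then $dH^+\ge0$, strictly for at least one of the two kinds of arc.

At a release, $g_p'+\bar\gamma_qg_p<0$. For $g_p\ge0$ this follows from (5) and (12). For $g_p<0$ it follows from (H1) and the identity $g_ps-g_p'=g_p(s+\bar\gamma_q)-(g_p'+\bar\gamma_qg_p)$.

So by (6), $-dT_1>0$ on $s+\bar\gamma_q$, which spans $\ker dT_0$. Likewise $dT_0<0$ on $g_ps-g_p'$, which spans $\ker dT_1$. By (H1), $-dT_1$ is a positive combination of $dT_0$ and $dH$. In the same way, (H2) and $\gamma_q+\bar\gamma_p>0$ show that at the activation $dT_2$ is a positive combination of $-dT_1$ and $dH$.

Let $H_0,H_1,H_2$ be the values of $H$ at the three successive crossings, and consider
$$dT_0,\quad dH_0,\quad -dT_1,\quad dH_1,\quad dT_2,\quad dH_2 .$$
By the above, (9) and (H1)–(H3), each form from the third on is a nonnegative combination of the two before it, with a positive coefficient on the earlier one. At most one of the eight coefficients vanishes. So the Jacobian of $P$ has positive entries. It is a product of four matrices with negative determinant, so its determinant is positive.

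***Case A: regime (F) with $\rho\le2\sigma$.*** This includes all real nominal spectra in (F). Take $H=v$. Conditions (H1) and (H2) are immediate from Lemma 2(d).

The variation in (H3) is $L=-1$. It gives $dH^+=-W(T)/v^+$, where $W(t)=\dot\eta(t) g'(t)-\ddot\eta(t) g(t)$. We show that $W(T)<0$.

On an inactive arc, (11), $\varepsilon\le0$ and $n>0$ give
$$e^{2\sigma T}W(T)=\int_0^Te^{-\varepsilon t}(\dot\eta-ng)\,dt=\int_0^Te^{-\varepsilon t}(\varepsilon\eta-ng)\,dt<0 .$$

On an active arc, by (8), we need $\bar\gamma-J/v>Q$. The Hermite–Genocchi formula gives $g(t)=\tfrac12t^2\,\mathbb E e^{-tZ}$, where $Z>0$ is a random variable with mean $Q/3$. Hence
$$\gamma\le2/T,\qquad\bar\gamma\ge2/T+Q/3,\qquad\kappa:=g/G\le3/T.$$
Put $\lambda=1/a>\rho>Q$. Eliminating $b$ by (5) gives $-J/v=(\lambda^2-\kappa\gamma)/(\lambda+\kappa)$. Therefore
$$\bar\gamma-\frac Jv-Q\ge\frac{\lambda(\lambda+2/T)}{\lambda+3/T}-\frac{2Q}3>\frac23(\lambda-Q)>0 .$$

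***Case B: regime (F) with $\rho>2\sigma$.*** Now $w$ has a nonreal root $s_0=-\sigma+i\omega$. Take $H=-(s^{-1}\log N)[-q_2,-q_1]$, so that $dH=-\theta[-q_2,-q_1]$. By (7), $dH^+=dH$ on active arcs.

At an activation, the sign rule shows that both polynomials in (H2) vanish between $-1/a$ and $1/b$. For them, $\theta$ decreases on that interval, which proves (H2). By (9), it follows that $dH>0$ on $s+\bar\gamma_q$ at a release. Lemma 3 gives $dH>0$ on $1$.

The rest follows from an inequality for inactive arcs, proved below:
$$F:=(s+\bar\gamma_p)N/p\quad\text{satisfies}\quad F'>0\ \text{ on }[-q_2,-q_1]. \tag{14}$$

*Deduction of (H1).* Take the variation (9) on the inactive arc and fix $s\in[-q_2,-q_1]$. We show that $\theta'(s)<0$. Evaluating $L_0^+N-L_0N^+=Cp$ at the positive root of $N^+$ gives $C<0$. So $\theta^+<\theta$, and $\Phi=\theta^+/(\theta^+-\theta)$ is a positive multiple of $F$.

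If $\theta(s)\le0$, differentiating $\theta=\theta^+(1-1/\Phi)$ gives
$$\theta'=(\theta^+)'\,\theta/\theta^++\theta^+\Phi'/\Phi^2<0.$$
If $\theta(s)>0$, use $N\theta'=g-kL_0$, with $k$ as in Lemma 3. This is negative if $g\le0$. If $g>0$, it is negative because (5) and (13) give $L_0>g\,(s+J/v)\ge2g/k$.

*Deduction of (H3).* Let $\chi=(s+q_1)(s+q_2)$. Let $\xi$ solve $p(D)\xi=0$ and $\chi(D)\xi=\dot\eta$. By the residue theorem, at either end of the arc,
$$\xi=-(N/p)[-q_2,-q_1],\qquad\dot\xi=-(sN/p)[-q_2,-q_1].$$
Define $\tilde\xi$ from $\delta\eta$ in the same way, which replaces $N$ by $L$. Then $\xi\dot{\tilde\xi}-\dot\xi\tilde\xi$ equals $dH$ times the positive number $\prod_{i=1,2}(N/p)(-q_i)$. This Wronskian does not change when a multiple of $\dot\eta$ is added to $\delta\eta$.

The variation $L=N/v-\chi$ has $dH=0$ and positive slope. So it is a positive multiple of $s+\bar\gamma_q$ minus a positive constant, and it has $dT_0>0>dT_1$. For this variation $\tilde\xi(t)=\xi(t)/v-g(t)$. By (8), $dH^+$ is a positive multiple of $F[-q_2,-q_1]>0$.

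*Proof of (14).* Let $s=-\nu$, and note that $\nu\le q_2<\rho/2$. Put $k_w=w'(-\nu)/w(-\nu)=2(\sigma-\nu)/w(-\nu)$. We must show
$$1+(\bar\gamma-\nu)\Bigl(k-\frac1{\rho-\nu}-k_w\Bigr)>0,\qquad\text{where }\ \bar\gamma=\rho+\frac{e^{2\sigma T}S(T)}{\bar g}. \tag{15}$$
The function $\varphi=\dot\eta+\rho\eta=vS'+JS+\int_0^tS$ is positive at $0$ and negative at $T$. There are three possibilities.

*(i) $T\le\pi/\omega$.* Here $\bar\gamma\ge\rho$. By (11), $f(0)<0$, which means $\rho>J/v$. So (13) gives $1/(\rho-\nu)<k/2$, and it suffices to prove $k_w\le k/2$.

Suppose instead that $k_w>k/2$, and rescale time so that $\omega_0=1$. With $\sigma'=\sigma-\nu>0$ and $\varrho=|s_0+\nu|$, the supposition reads $1/k>\varrho^2/(4\sigma')$. Combining $1=m(1+k\nu)+v\nu^2$ and $J=km+2v\nu$ with (13) gives
$$\frac1v\ge\frac2{k^2}+\frac\nu k>\frac{\varrho^2(1-\nu^2)}{8\sigma'^2}\ge\frac{1-\nu^2}{8\sigma^2}.$$
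Since $v\nu^2<1$, we get $v<1+8\sigma^2$. Also $J/v\ge\nu+\varrho/2\ge1/2$.

So on $(0,\pi/\omega]$ we have $\varphi\ge(1-S'-2\sigma S)+v(S'+S/2)$. This bound is affine in $v$ and positive at $v=0$. At $v=1+8\sigma^2$ it is at least $1+8\sigma^2X$, where $X=S'+S/4$.

The first zero of $S'$ is $t_0=(\arccos\sigma)/\omega\ge1$, and $\max S=e^{-\sigma t_0}$. The first zero $t_1$ of $X$ comes later, and after it $X(t)=-|s_0+\frac14|\,e^{-\sigma t_1}S(t-t_1)$. Hence
$$-8\sigma^2X\le8\sigma^2e^{-2\sigma}\sqrt{17/16-\sigma/2}.$$
The right side is at most $2e^{-1}\sqrt{17/16}<0.76$ for $\sigma\le\frac12$, and at most $8e^{-2}\sqrt{13/16}<0.98$ for $\sigma\ge\frac12$. So $\varphi>0$ on $(0,\pi/\omega]$, which contradicts $\varphi(T)<0$.

*(ii) $T>\pi/\omega$ and $\bar\gamma\ge\nu$.* Here $\bar\gamma<\rho$, so it suffices to prove $k_w\le k$. If this fails, $s_0$ lies in the disc $|1+k(s+\nu)|\le1$. On its boundary, where $1+k(s+\nu)=e^{i\phi}$, we have
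$$|N|=\bigl|m-4vk^{-2}\sin^2(\phi/2)\bigr|.$$
By (13), $0<m\le1$ and $4vk^{-2}-m=N(-\nu-2/k)\le1$. The maximum principle gives $|N(s_0)|\le1$.

On the other hand, at the first zero $t_1$ of $\varphi$, the equation $w(D)\varphi=1$ gives $e^{s_0t_1}N(s_0)=1+s_0\dot\varphi(t_1)$. The right side has real part at least $1$. So $|N(s_0)|>1$, a contradiction.

*(iii) $T>\pi/\omega$ and $\bar\gamma<\nu$.* Put
$$Y=-S(T)>0,\qquad b_1=\frac1Y\int_0^TS\,dt>0,\qquad b_2=\frac1Y\int_0^Te^{\varepsilon(T-t)}S\,dt>0.$$
Then $\bar\gamma=\rho-1/b_2$, so $b_2(\rho-\nu)<1$. The integral of $\sin\omega t$ over $[0,T]$ against a nonnegative decreasing weight is nonnegative. This gives
$$g+b_2Y=\frac{2e^{-\sigma T}}{\omega}\int_0^T\cosh\bigl((\rho-\sigma)(T-t)\bigr)\sin\omega t\,dt\ge0 .$$
Together with $Y\le e^{-\sigma T}/\omega$, it also gives
$$b_2-b_1\ge\varepsilon\int_0^T(T-t)\sin\omega t\,dt>\frac{\varepsilon}{\omega^2}>-k_w .$$
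In particular, $g/Y>-1/(\rho-\nu)$ and $b_1\nu<b_2(\rho-\nu)<1$.

By (11), $\eta(T)=0$ means $\rho v=b_1-ng/Y$. Therefore
$$\frac{N}{1+s/\rho}=1+b_1s-ns\Bigl(\frac1{s+\rho}+\frac gY\Bigr).$$
At $s=-\nu$, this function is at least $1-b_1\nu$ and its derivative is at most $b_1$. Hence
$$k-\frac1{\rho-\nu}-k_w<\frac{b_1}{1-b_1\nu}+b_2-b_1\le\frac{b_2}{1-b_2(\rho-\nu)}=\frac1{\nu-\bar\gamma},$$
which is (15).

***Case C: regime (S).*** By Lemma 2(b), $w$ has nonreal roots. At an admissible activation, the polynomial $N_0$ has roots $\lambda_0\in(-\rho,0)$ and $\mu_0>0$. By (4), the polynomial $N_1$ of the next release is negative at $\lambda_0$ and at $-q_3$. So it has roots $\lambda_1\in(\lambda_0,0)$ and $\mu_1<-q_3$.

Define $H$ through the roots $\lambda,\mu$ of $N$ by
$$dH=\frac{d\lambda}{p(\lambda)}+\frac{d\mu}{p(\mu)}=-\sum_{N(s)=0}\frac{sL(s)}{p(s)N'(s)} .$$
This is a positive combination of $L(\lambda)$ and $L(\mu)$, so it is positive on $1$. It also equals the sum of the residues of $s\theta/p$ at the roots of $p$. By (7), $dH^+=dH$ on inactive arcs.

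*Conditions (H1) and (H2).* At a release, (5) and log-concavity give $N(-\bar\gamma_q)=1-\bar\gamma_q\bar G_q/\bar g_q\ge0$. So $-\bar\gamma_q\le\mu_1$, and $dH>0$ on $s+\bar\gamma_q$.

By the sign rule, $g_ps-g_p'$ has one sign on $[\mu_1,\lambda_1]$. Its value at $-\rho$ is $-S(T_1)>0$, so (H1) holds. At the next activation, (9) then gives $dH>0$ on $-(s+\bar\gamma_p)$. The polynomial $\gamma_q-s$ exceeds this one by a positive constant, so (H2) holds.

*Condition (H3) on active arcs.* Let $U=-sq/p$, and let $\ell_j$ be its linear interpolant at the roots of $N_j$. For a linear polynomial $\ell$, consider
$$\sum_{N(s)=0}\frac{\ell(s)L(s)}{q(s)N'(s)}.$$
By the residue theorem and (7), this sum is the same at both ends of the arc. It equals $dH$ for $\ell=\ell_0$ and $dH^+$ for $\ell=\ell_1$.

Let $s_*\in(\lambda_0,\mu_0)$ be the zero of $\ell_0$, and choose $L=q/(s_*-s)$ at the roots of $N_0$. The sum is then $\ell(s_*)/N_0(s_*)$, where $N_0(s_*)>0$. This $L$ has $dH=0$ and negative slope, so $\delta T>0$ by (H2) and (6). It remains to prove $\ell_1(s_*)>0$. This is clear if $s_*\le\lambda_1$, because $U>0$ at $\mu_1$ and $\lambda_1$. Assume therefore that $s_*>\lambda_1$.

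Put $\chi=(s+q_2)(s+q_3)$ and $\Delta=(q-p)/\chi$, so that
$$U=-\frac{s(s+q_1)}{s+q_1-\Delta(s)} .$$
By Lemma 1, $p+\Gamma q=(1+\Gamma)\tilde p$ for some $\Gamma>0$, where $\tilde p=(s^2+\omega_c^2)(s+c)$. Evaluating at $-\rho$ and $-q_1$ gives $\rho<c<q_1$. We have $\Delta=(1+\Gamma)(s+q_1-\tilde p/\chi)$, and three estimates hold:

- On $[-\rho,0]$, (S) gives $\tilde p'-\chi=2s(s+c)+\omega_c^2-q_2q_3-(q_2+q_3)s<0$. Since $\tilde p,\chi'>0$ there, $(\tilde p/\chi)'<1$.
- For $s>0$, comparing coefficients gives $\tilde p\le\bigl(s+\tilde p(0)/\chi(0)\bigr)\chi$.
- For $s<-q_3$, we have $\tilde p\le s^2(s+c)\le s\chi$.

So $\Delta$ increases on $[-\rho,0]$ from $q_1-\rho>0$ to $\Delta(0)<q_1$, and $\Delta(\mu_j)\ge\Delta(0)$.

Replace $\Delta(s)$ in $U$ by the constant $\Delta_j=\Delta(\lambda_j)$, and call the result $\tilde U_j$. It equals $U$ at $\lambda_j$ and is at least $U$ at $\mu_j$. With $e_j=q_1-\Delta_j$, its linear interpolant at these points is
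$$\tilde\ell_j=\tilde U_j-\frac{\Delta_je_j\,N_j(s)}{N_j(-e_j)(s+e_j)}.$$
Here $-q_1<-e_j<\lambda_j$, so $N_j(-e_j)<0$. Evaluating at $0$ and $-q_1$ shows that $\tilde\ell_j$ is a positive multiple of
$$s+q_1-\kappa_js,\qquad \kappa_j=(q_1/\Delta_j-1)\,|N_j(-q_1)| .$$

Since $\Delta_1>\Delta_0$ and $N_1(-q_1)=e^{-q_1T}N_0(-q_1)$, we have $0<\kappa_1<\kappa_0$. It follows that $\tilde\ell_1(s_*)>0$. For $s_*\le0$ this is immediate, and for $s_*>0$ it follows from $\tilde\ell_0(s_*)\ge\ell_0(s_*)=0$. Finally, $\ell_1\ge\tilde\ell_1$ to the right of $\lambda_1$, so $\ell_1(s_*)>0$. ∎

*Proof of Theorem 1.* Let a bounded trajectory have limit set $\Omega\ne\{\mathbf 0\}$. Then Lemma 1 applies, and no orbit in $\Omega$ converges to the origin.

*Transversality.* Both modes are Hurwitz, so every orbit in $\Omega$ visits both zones at arbitrarily large positive and negative times. Integrating (10) from $-\infty$ gives $n\,q(-\rho)<0$ on $\Omega$. By Lemma 2(a) and (c), $\Omega$ meets $\Sigma$ only transversally. So its releases form a compact set $\Lambda\subset\mathcal D$.

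The late releases $\mathbf x_j$ of the trajectory satisfy $\mathbf x_{j+1}=P(\mathbf x_j)$ and accumulate exactly on $\Lambda$. Since $\Omega$ is connected, it suffices to show that $\Lambda$ is finite.

*Increasing paths.* Call a $C^1$ path in $\mathcal U$ increasing if $T_0$ and $H$ do not decrease along it. We claim that such a path stays in $\mathcal D$ if it starts there.

While it is in $\mathcal D$, Lemma 4 shows that $T_1$ does not increase and $T_2$ does not decrease. At a first point outside $\mathcal D$, the function $\eta$ would be nonnegative up to the time $\lim T_1>0$ and would vanish at that time. By Lemma 2(c) this is its first zero, so it is tangential and $J^+>0$. That forces $T_2\to0$, a contradiction. By Lemma 4, the image of the path under $P$ is again increasing.

*Ordered pairs.* Choose $\delta>0$ so that any two $\delta$-close points near $\Lambda$ lie in a common convex $(T_0,H)$-chart inside $\mathcal D$. Suppose that some late, $\delta$-close pair $\mathbf x_i,\mathbf x_l$ with $i\ne l$ has both coordinate differences nonnegative.

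The segment between them is increasing, and so are all its iterates. Hence $T_0(\mathbf x_j)$ and $H(\mathbf x_j)$ are eventually monotone along each residue class modulo $|l-i|$. So the locally injective map $(T_0,H)$ takes finitely many values on the compact set $\Lambda$, and $\Lambda$ is finite.

*Unordered pairs.* Otherwise every late $\delta$-close pair has coordinate difference $\pm(\beta_1,-\beta_2)$ with $\beta_1,\beta_2>0$. The map $P$ multiplies this difference by an averaged Jacobian $(m_{ij})$, whose entries lie in a compact subset of $(0,\infty)$. For a sufficiently close pair, the image difference $\pm(\beta_1',-\beta_2')$ has the same form. Thus
$$\frac{m_{12}}{m_{11}}<\frac{\beta_1}{\beta_2}<\frac{m_{22}}{m_{21}},\qquad \beta_1'\beta_2'\le\det(m_{ij})\,\beta_1\beta_2 .$$

By Liouville's formula, near $\Lambda$ the map $P$ contracts the area element $v\,dv\,dJ=\vartheta\,dT_0\,dH$ by a uniform factor. So $\vartheta\beta_1\beta_2$ contracts by a uniform factor for sufficiently close pairs. By the first inequality, it is comparable to their squared distance.

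A sufficiently close pair $\mathbf x_i,\mathbf x_l$ therefore stays close, and $\sum_j\|\mathbf x_{i+j}-\mathbf x_{l+j}\|<\infty$. Each residue class converges, so again $\Lambda$ is finite.

*Boundedness.* Now let $-\rho$ be a real root of $p$ with $\rho>q_3$, and take any trajectory. If $n\le0$ for all time, then (10) makes $\eta_-$ integrable, and $\mathbf x\to\mathbf 0$. Otherwise $n>0$ from some time on. By Lemma 2, either the filter is eventually inactive, or all late crossings are transversal and the releases lie in $\mathcal U$.

On $\mathcal U$, Lemma 3 and $1=m(1+kq_2)+vq_2^2$ give $v<q_2^{-2}$ and $0<J<2/q_2$. Since both modes are Hurwitz, $\eta$ is bounded, and so is $\mathbf x$ by (1). ∎

**Remark 1** *(Higher relative degree).* Suppose instead that the minimum-phase constraint has relative degree two or three, and is enforced by a high-order CBF [15] with positive slopes $\alpha_j$. Then (2) holds with $q=z\prod(s+\alpha_j)$, and with $\prod\alpha_j$ in place of $\alpha$ [4]. Since $\deg z\le1$, the roots of $q$ are real. Theorem 1 and its proof apply unchanged. •

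### B. Horseshoes for nonreal zeros

With fast nominal poles, each inactive arc acts as a short, strong kick, and a long active arc follows. If $\alpha$ is slightly below the decay rate of the zeros, their oscillation survives until the end of that arc and folds the return map.

**Theorem 2** *(Safe horseshoes).* Let the plant and constraint be as in Section II-A, with nonreal zeros, and let $k\ge2$. There are $\alpha>0$ and $\mathbf K$, giving a negative real triple nominal pole, such that (1) has a compact hyperbolic invariant set in $\{h>0\}$ on which the release-to-release map is conjugate to the full shift on $k$ symbols. This set persists under small changes of $\mathbf K$ and $\alpha$.

*Proof.* Rescale time so that the zeros are $-\beta\pm i$, and put $\zeta=\beta/\sqrt{1+\beta^2}$. For large $\tau\in2\pi\mathbb N$, choose
$$\delta=\frac{\log(1/\zeta)}\tau,\qquad\alpha=\beta-\delta,\qquad p=(s+\mu)^3,\qquad \mu=\frac{e^{2+\alpha\tau}}{2q(0)} .$$
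We let $\tau\to\infty$, with the release $(v,J)$ in a compact subset of $\{v>0\}$. The expansions below are uniform and also hold for the derivatives in $(v,J)$.

*Inactive arc.* Here $g_p(t)=t^2e^{-\mu t}/2$, so $\mu\,\eta(t/\mu)=v(t-t^2/2)e^{-t}+O(1/\mu)$ in $C^1$. The arc ends transversally at time $2/\mu+O(\mu^{-2})$, with $\dot\eta=O(1)$. Since $\dot J=1-\mu^3\eta$, we get $J^+=-2e^{-2}\mu v+O(1)$.

*Active arc.* Here
$$g_q(t)=\frac{e^{-\alpha t}}{1+\delta^2}\Bigl(1-e^{-\delta t}(\cos t+\delta\sin t)\Bigr),\qquad q(0)\eta(t)=1-ve^{\alpha\tau}g_q(t)+O(e^{-\alpha t}).$$
On $(0,1]$ we have $\eta<0$, because $\dot\eta(0)<0$ is bounded, $J^+\to-\infty$, and $g_q(t)/t^2$ is bounded below.

On $[1,\tau-R]$, the bracket is at least a constant times $t/\tau$. So $q(0)\eta\le C_1-C_2(t/\tau)e^{\alpha(\tau-t)}$ with constants $C_1,C_2>0$. The subtracted term is log-concave in $t$. Checking both endpoints shows that $\eta<0$ on this interval, for a large fixed $R$ and all large $\tau$.

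Finally, with $\xi=\log v$, we have smooth convergence on bounded $t$-intervals:
$$q(0)\eta(\tau+t)\to1-e^{\xi-\Xi(t)},\qquad\Xi(t)=\beta t-\log(1-\zeta\cos t).$$

*The limit map.* By the choice of $\zeta$, there is a $t_*$ such that
$$\Xi'(t)=\frac{\beta\,(1-\cos(t-t_*))}{1-\zeta\cos t}.$$
So $\Xi$ is an increasing bijection of $\mathbb R$. Put $\xi_*=\Xi(t_*)$. For $\xi\notin\xi_*+2\pi\beta\mathbb Z$, the limit function has a single zero $\Xi^{-1}(\xi)$, and it is transversal.

On compact sets that avoid these values, the return map therefore converges in $C^1$ to $(\xi,J)\mapsto(\psi(\xi),J_\infty(\xi))$. Here $J_\infty$ is smooth, and
$$\psi(\xi)=\log\frac{\Xi'(\Xi^{-1}(\xi))}{\beta(1+\beta^2)} .$$
The function $\psi$ has period $2\pi\beta$. As $\xi\downarrow\xi_*$, we have $\psi\to-\infty$ and $\psi'=\Xi''/\Xi'^2\to+\infty$.

*The horseshoe.* Choose $\epsilon\in(0,2\pi\beta)$ with $\psi'>2$ on $(\xi_*,\xi_*+\epsilon]$. Take $k$ translates of this interval by multiples of the period, all to the left of $\psi(\xi_*+\epsilon)$. Removing a sufficiently short piece from the left end of each leaves disjoint compact intervals $I_1,\dots,I_k$. Every $\psi(I_i)$ contains all of them in its interior.

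Choose $C>\max|J_\infty|$ on their union. The limit map expands each rectangle $I_i\times[-C,C]$ across all $k$ rectangles in the $\xi$ direction, and collapses the $J$ direction. For large $\tau$, the true return map is a diffeomorphism onto its image and is $C^1$-close to this limit. It therefore satisfies the strip and cone conditions of Conley and Moser [16, Ch. III], which give a hyperbolic set conjugate to the full $k$-shift. These conditions are open, and so is the transversality of the crossings, so the set persists.

Its orbits are bounded for all time, and $\dot h+\alpha h=\eta_+$. Hence $h(t)=\int_{-\infty}^te^{-\alpha(t-t')}\eta_+(t')\,dt'>0$ on them. ∎

**Corollary 1** *(Dichotomy).* Let the plant and constraint be as in Section II-A. Some stabilizing $\mathbf K$ and some $\alpha>0$ give (1) a compact invariant set of positive topological entropy if and only if the zeros are not real.

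*Proof.* Theorem 2 gives one direction. For real zeros, Theorem 1 shows that every ergodic measure on a compact invariant set is carried by the origin or by a periodic orbit. The variational principle then gives zero entropy. ∎

## IV. Example: an oscillating three-state loop

The first three-state example of [8] has nominal poles $-50,-100,-150$, zero polynomial $z=s^2+3s+c_0$ with $c_0=2$, and $\alpha=5$. The solutions computed there outside a narrow region around the origin approach a limit cycle.

Theorem 1 shows that every trajectory of this example converges to the origin or to a periodic orbit. The same holds for all $0<c_0\le9/4$ and $0<\alpha<150$. For these values of $c_0$, no other stabilizing controller or gain can produce a chaotic invariant set.

For every $c_0>9/4$ the zeros are nonreal. Theorem 2 then gives safe horseshoes, with $\alpha$ slightly below $3/2$ and suitably fast nominal poles. So $c_0=9/4$ is the exact threshold for the possibility of chaos.

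## V. Conclusion

For a stable three-state loop with a minimum-phase affine constraint, the discriminant of the zero polynomial decides whether a CBF safety filter can create chaos. Real zeros confine every bounded trajectory to convergence or periodic oscillation, whatever the tuning. Nonreal zeros admit safe horseshoes, with no additional equilibrium and with overdamped nominal dynamics.

Our construction uses fast nominal poles, and it does not show that the chaotic motion attracts an open set of initial states. That question remains open, as do the number of periodic orbits for real zeros and the nonminimum-phase case.
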